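\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{assump}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\EN}{\mathbb{E}_N}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\nT}[1]{\lVert#1\rVert_T}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\gi}{g_i^0}
\newcommand{\sgi}{\sigma_{g_i^0}}
\newcommand{\Qh}{\widehat{Q}}

\begin{document}
\title[A Short Proof for Weighted Grouped Fixed Effects]{A Short Proof of the Oracle Property\\ of Weighted Grouped Fixed Effects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper gives a short proof of the main theorem of Rivero (2023) on the weighted grouped fixed effects (WGFE) estimator. The theorem bounds the probability of misclassifying any individual, and shows that the estimator differs by less than any power of $1/T$ from the infeasible estimator that knows the groups. The proof rests on one identity, by which the excess WGFE loss is a scaled squared distance between (mean, standard deviation) pairs, plus noise. It uses no auxiliary criterion, no first-order conditions and no separate theory for the infeasible estimator. The relative growth of $N$ and $T$ is unrestricted. The original strong separability condition is not needed: groups may differ in their time effects or only in their variances. Asymptotic normality follows.
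\end{abstract}

\maketitle

\section{Introduction}

When individuals in a panel are sorted into latent groups by the data, inference usually proceeds as if the groups had been observed. What justifies this practice is an oracle property: estimating the groups has a negligible effect on the other estimates. We consider this property in the grouped fixed effects (GFE) model of \citet{bm},
\begin{equation}\label{model}
y_{it}=x_{it}'\theta^0+\alpha^0_{\gi t}+u_{it},\qquad i=1,\dots,N,\quad t=1,\dots,T,
\end{equation}
where the labels $\gi\in\{1,\dots,G\}$ are unobserved and $G$ is known. Each group has its own error variance,
\begin{equation}\label{het}
\E[u_{it}^2\mid \gi=g]=\sigma_g^2>0 .
\end{equation}

For this model \citet{rivero} proposed the WGFE estimator, which minimizes a weighted average of within-group residual standard deviations. The main theorem of that paper, its Theorem~5, has two parts. For every $\delta>0$, the probability that some individual is misclassified is $o(1)+o(NT^{-\delta})$, and the parameter estimates are within $o_p(T^{-\delta})$ of those computed from the true groups. The original argument passes through twelve lemmas. It develops consistency of the infeasible estimator, approximates the criterion by an auxiliary one, and expands the assignment rule term by term. It then compares the feasible and infeasible criteria uniformly, and uses first-order conditions to compare their minimizers.

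The proof given here needs one elementary lemma and three observations. First, completing a square shows that the WGFE loss measures distance in location and scale at once. This gives consistency of the slopes, time effects and standard deviations in one step, and it also gives the margin by which an individual prefers the true group. Second, the feasible and infeasible estimators both fit at least as well as the true parameters. One inequality therefore places both within $O_p(N^{-1/2})+o_p(T^{-\delta})$ of the truth. Third, the two criteria never have to be compared. If $N$ is below a suitable power of $T$, nobody is misclassified and the estimators coincide. If $N$ is above that power, they are close to each other because both are close to the truth.

Section~\ref{sec:est} presents the identity and the estimator. Section~\ref{sec:asym} states the results and traces each hypothesis to its counterpart in \citet{rivero}. Appendix~\ref{app} contains the proofs. Beyond elementary probability, they use only Davydov's covariance inequality.

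\subsection{Related Literature}

\citet{bm} proved the oracle property for the least squares GFE estimator, and the proof in \citet{rivero} adapts theirs. We keep their plan of proving consistency before classification. The bound on cross terms and the use of the rank condition in Lemma~\ref{lem}(ii) and (iii), and the matching of labels, are also their ideas. That exact recovery of the groups makes an estimator equal to its oracle version is a standard remark; see \citet{ssp}. Alone it does not give the theorem, which lets $N$ be so large that exact recovery fails. \citet{do} obtain rates for $k$-means in the presence of misclassification by setting aside a small exceptional set of individuals, as we do.

Without covariates, the WGFE criterion is that of the barycentric $k$-means method of \citet{yt}. The assignment rule \eqref{rule} is theirs, and they suggest adding a small constant to the standard deviations as a numerical safeguard, a device we use in a proof. The version of the criterion with the scales as free parameters is due to \citet{ab}, who found the estimator independently. We rely on the account of their work in \citet{rivero}, which describes their identification conditions as also requiring strong separability. Joint minimization over a scale in this form goes back to \citet{huber}. The counting argument in Lemma~\ref{lem}(i) is a crude form of the classical method for moments of mixing sums; see \citet{rio}.

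\section{Weighted Grouped Fixed Effects Estimation}\label{sec:est}

The parameters are $\theta\in\Theta\subset\R^p$, time effects $\alpha_{gt}\in\mathcal A\subset\R$, and a grouping $\gamma=(g_1,\dots,g_N)$. Dropping the subscript $t$ stacks a variable over time, so $y_i,u_i,\alpha_g\in\R^T$ and $x_i$ is $T\times p$. Write $\ip{v}{w}=v'w/T$ and $\nT{v}^2=\ip{v}{v}$; in particular $\ip{x_i}{u_i}\in\R^p$. The Euclidean norm is $\norm{\cdot}$, and $\EN$ denotes the average over $i=1,\dots,N$. We abbreviate ``with probability approaching one'' to w.p.a.1.

\subsection{Identification of groups}

For a residual $r\in\R^T$, a scale $s>0$ and a shift $d\in\R^T$, define a loss and a noise term by
\[
\ell(r,s)=\frac{\nT{r}^2}{s}+s,\qquad \xi_i(d)=\nT{u_i}^2-\sgi^2+2\ip{u_i}{d}.
\]
Expanding $\nT{u_i+d}^2$ and completing the square in $s$ gives
\begin{equation}\label{identity}
\ell(u_i+d,s)=2\sgi+\frac{\nT{d}^2+(s-\sgi)^2+\xi_i(d)}{s}.
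\end{equation}
Apart from noise, then, a member of group $g$ who is fitted with the true parameters of group $h$ pays an extra $D_{gh}^2/\sigma_h$, where
\[
D_{gh}^2=\nT{\alpha_g^0-\alpha_h^0}^2+(\sigma_g-\sigma_h)^2 .
\]
The only separation we need is that $D_{gh}$ stays away from zero for $g\ne h$.

The stronger condition in \citet{rivero} comes from rule (2.7) of that paper, which uses $\nT{r}^2/s+s/T$ in place of $\ell$. With that vanishing penalty, a noisy group can attract the members of a quiet one. The theorem, however, concerns the minimizer of the WGFE criterion, and we now check that this minimizer assigns individuals according to $\ell$.

\subsection{Estimation}

Given $(\theta,\alpha,\gamma)$, let $P_g^\gamma$ be the share of individuals with $g_i=g$. Let $s_g=s_g(\theta,\alpha,\gamma)$ be the root mean square of their residuals $y_{it}-x_{it}'\theta-\alpha_{gt}$, with $s_g=0$ for an empty group. The WGFE estimator $(\widehat\theta,\widehat\alpha,\widehat\gamma)$ minimizes
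\begin{equation}\label{criterion}
\Qh(\theta,\alpha,\gamma)=\sum_{g=1}^G P_g^\gamma\, s_g(\theta,\alpha,\gamma)
\end{equation}
over $\Theta\times\mathcal A^{GT}\times\{1,\dots,G\}^N$. Its scales are denoted $\widehat s_g$.

For any positive $w_1,\dots,w_G$,
\begin{equation}\label{amgm}
\EN\,\ell(y_i-x_i\theta-\alpha_{g_i},w_{g_i})=\sum_{g=1}^G P_g^\gamma\Big(\frac{s_g^2}{w_g}+w_g\Big)\ \ge\ 2\Qh(\theta,\alpha,\gamma),
\end{equation}
with equality if $w_g=s_g$ for all $g$. Hence, whenever all $\widehat s_g$ are positive,
\begin{equation}\label{rule}
\widehat g_i\ \text{ minimizes }\ h\mapsto\ell(y_i-x_i\widehat\theta-\widehat\alpha_h,\widehat s_h).
\end{equation}
Otherwise, moving individual $i$ with $w=\widehat s$ held fixed would push the left side of \eqref{amgm} below the minimum of $2\Qh$.

\section{Asymptotic Theory}\label{sec:asym}

Limits are taken along an arbitrary sequence with $N,T\to\infty$. The group probabilities and variances are fixed, and all bounds in the assumptions are uniform in $i,t,N,T$. We refer to Assumptions 1--4 of \citet{rivero} as R1--R4.

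\subsection{Infeasible WGFE estimation}

The infeasible estimator $(\widetilde\theta,\widetilde\alpha)$ minimizes $\Qh(\theta,\alpha,\gamma^0)$ over $\Theta\times\mathcal A^{GT}$, where $\gamma^0$ is the true grouping. Its scales are $\widetilde s_g$. \citet{rivero} treats this minimizer as unique. If there are several, any one may be used, except that when $\widehat\gamma=\gamma^0$ we take $(\widehat\theta,\widehat\alpha)$, which is then among them.

\begin{assump}\label{as1}\textnormal{(Sampling).}
\begin{itemize}
\item[a.] The triples $(x_i,u_i,\gi)$ are i.i.d., $P_g=\Pb(\gi=g)>0$ for all $g$, $\E[u_{it}\mid x_{it},\gi]=0$, and \eqref{het} holds.
\item[b.] $\Theta$ and $\mathcal A$ are compact and contain the true values.
\item[c.] $\E u_{it}^4\le M$ and $\E\norm{x_{it}}^4\le M$ for a constant $M$.
\end{itemize}
\end{assump}

This is R1(a,b,d) together with the model maintained throughout \citet{rivero}: group heteroskedasticity (equation (1.2) there), random sampling (the opening of Section~3), and exogeneity (Section~1, used in this form in the proof of Theorem~2, on which Theorem~5 relies). Random sampling is stated there for $(y_i,x_i,\gi)$, which is the same thing when $\alpha^0$ is nonrandom. When $\alpha^0$ is random, part (a) may instead be imposed conditionally on $\alpha^0$. The proofs of Theorems~\ref{thm:cons} and~\ref{thm:main} are unchanged, since they use independence only for the group shares and the means in \eqref{scores}.

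\subsection{Consistency of WGFE}

\begin{assump}\label{as2}\textnormal{(Dependence, rank and separation).} There is $c>0$ such that:
\begin{itemize}
\item[a.] $\E\norm{\ip{x_i}{u_i}}^2\le M/T$, and $\E\ip{u_i}{u_j}^2\le M/T$ for $i\ne j$.
\item[b.] Given $\gi$, the process $(u_{it},\alpha^0_{1t},\dots,\alpha^0_{Gt})_t$ is strongly mixing, with coefficients at most $m(t)$, where $m(t)$ decreases faster than any power of $1/t$. Also $\E[u_{it}\alpha^0_{ht}\mid\gi]=0$ for all $h$, and $u_{it}$ has bounded moments of every order.
\item[c.] Let $\overline x_{it}^{\gamma}$ be the mean of $x_{jt}$ over those $j$ with $(g_j^0,g_j)=(\gi,g_i)$. W.p.a.1, for all $\gamma$, the smallest eigenvalue of $(NT)^{-1}\sum_{i,t}(x_{it}-\overline x_{it}^{\gamma})(x_{it}-\overline x_{it}^{\gamma})'$ is at least $c$.
\item[d.] W.p.a.1, $D_{gh}^2\ge c$ for all $g\neq h$.
\end{itemize}
\end{assump}

Under Assumption~\ref{as1}, part (a) follows from R3(a,c) after enlarging $M$. Part (c) follows from R3(d), and part (d) is weaker than the strong separability condition R4(e).

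Part (b) is R4(b,c) with the exponential rates relaxed, and it makes two points of interpretation explicit. Mixing is joint in the errors and time effects, as it is in the original proof, which applies it to their products. It is also conditional on the group, because unconditional mixing would give $\nT{u_i}^2\to\E u_{it}^2$ in mean square and so force all $\sigma_g$ to be equal. That homoskedastic reading is covered too: omit the conditioning in the proof of Lemma~\ref{lem}(i).

\begin{theorem}\label{thm:cons}
Suppose Assumptions~\ref{as1} and~\ref{as2} hold. After a relabeling of the estimated groups,
\[
\norm{\widehat\theta-\theta^0}+\max_g\nT{\widehat\alpha_g-\alpha_g^0}+\max_g|\widehat s_g-\sigma_g|\to_p0 .
\]
The same holds for $(\widetilde\theta,\widetilde\alpha,\widetilde s)$, with no relabeling.
\end{theorem}

The criterion is invariant to the labels, and we use this labeling from now on.

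\subsection{Consistency of group assignments}

The last hypothesis is R4(d).

\begin{assump}\label{as3}\textnormal{(Covariates).} There is a constant $M^*$ such that, for all $\delta>0$,
\[
\Pb\Big(\frac1T\sum_{t=1}^T\norm{x_{it}}\ge M^*\Big)=o(T^{-\delta}).
\]
\end{assump}

This controls the time average of $\norm{x_{it}}$, whereas the loss involves that of $\norm{x_{it}}^2$. We do not strengthen it; Step~3 of the proof bridges the difference. The following result contains Theorem~5 of \citet{rivero}.

\begin{theorem}\label{thm:main}
Suppose Assumptions~\ref{as1}, \ref{as2} and~\ref{as3} hold. Then for every $\delta>0$,
\begin{equation}\label{main1}
\Pb\big(\widehat g_i\ne \gi\text{ for some }i\big)=o(1)+o(NT^{-\delta}),
\end{equation}
and
\begin{equation}\label{main2}
\widehat\theta=\widetilde\theta+o_p(T^{-\delta}),\qquad \max_{g,t}|\widehat\alpha_{gt}-\widetilde\alpha_{gt}|=o_p(T^{-\delta}).
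\end{equation}
\end{theorem}

The sets $\Theta$ and $\mathcal A$ need not be convex, and the true values may lie on their boundaries.

\subsection{Asymptotic Normality of the WGFE Estimator}

Let $\overline x_{gt}$ and $\overline u_{gt}$ be means over the true group $g$, and put $\dot x_{it}=x_{it}-\overline x_{\gi t}$.

\begin{assump}\label{as4}\textnormal{(Normality).} For positive definite matrices $B_\theta$ and $V_\theta$:
\begin{itemize}
\item[a.] $(NT)^{-1}\sum_{i,t}\widetilde s_{\gi}^{\,-1}\dot x_{it}\dot x_{it}'\to_pB_\theta$.
\item[b.] $S=(NT)^{-1/2}\sum_{i,t}\sgi^{-1}\dot x_{it}u_{it}\to_dN(0,V_\theta)$.
\item[c.] W.p.a.1, the gradient of $\Qh(\cdot,\cdot,\gamma^0)$ vanishes at $(\widetilde\theta,\widetilde\alpha)$.
\end{itemize}
\end{assump}

Parts (a) and (b) are contained in R2(b,c). Part (c) says that the constraints do not bind. It is implicit in \citet{rivero}, where normality is derived from the first-order conditions. Some such condition is needed, since a boundary value of $\theta^0$ can rule out a normal limit. The next result is Proposition~2 of that paper, whose constant $v_{gt}$ equals $P_g\sigma_g^2$ under Assumption~\ref{as1}.

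\begin{proposition}\label{prop}
Suppose Assumptions~\ref{as1}--\ref{as4} hold and $N/T^\nu\to0$ for some $\nu>0$. Then, for each $g$ and $t$,
\[
\sqrt{NT}(\widehat\theta-\theta^0)\to_dN(0,B_\theta^{-1}V_\theta B_\theta^{-1}),\qquad
\sqrt N(\widehat\alpha_{gt}-\alpha_{gt}^0)\to_dN(0,\sigma_g^2/P_g).
\]
\end{proposition}

\appendix
\section{Proofs}\label{app}

Throughout, $C$ denotes a constant that does not depend on $i$, $N$ or $T$. Put $X_i=(T^{-1}\sum_t\norm{x_{it}}^2)^{1/2}$, so that $\nT{x_ib}\le X_i\norm{b}$ for $b\in\R^p$. Assumption~\ref{as1} gives
\begin{equation}\label{moments}
\EN X_i^4=O_p(1),\qquad \EN\nT{u_i}^4=O_p(1),\qquad \EN\one\{\gi=g\}\to_pP_g>0 .
\end{equation}
At a parameter value $(\theta,\alpha,\gamma)$, the residual of individual $i$ is $u_i+d_i$, where
\[
d_i=x_i(\theta^0-\theta)+\alpha^0_{\gi}-\alpha_{g_i},\qquad \nT{d_i}\le C(1+X_i).
\]
We use the inequality of \citet{davydov} in the following form. If $U$ and $V$ are measurable with respect to two $\sigma$-fields whose strong mixing coefficient is $m$, then
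\begin{equation}\label{dav}
|\mathrm{Cov}(U,V)|\le Cm^{1/2}(\E U^4\,\E V^4)^{1/4}.
\end{equation}

\subsection{Proof of Theorem \ref{thm:cons} (Consistency of WGFE)}

\begin{lemma}\label{lem}
Suppose Assumptions~\ref{as1} and~\ref{as2} hold, and let $\zeta_i=\max_h|\xi_i(\alpha^0_{\gi}-\alpha_h^0)|$. Then
\begin{itemize}
\item[(i)] $\E\zeta_i^{2k}=O(T^{-k/2})$ for every integer $k\ge1$;
\item[(ii)] $\EN|\xi_i(d_i)|=o_p(1)$, uniformly in $(\theta,\alpha,\gamma)$;
\item[(iii)] w.p.a.1, $\norm{\theta-\theta^0}^2+\EN\nT{\alpha_{g_i}-\alpha^0_{\gi}}^2\le O_p(1)\,\EN\nT{d_i}^2$, uniformly in $(\theta,\alpha,\gamma)$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Fix $g$ and $h$, and condition on $\gi=g$. Then $\xi_i(\alpha^0_g-\alpha_h^0)$ is the time average of $z_t=u_{it}^2-\sigma_g^2+2u_{it}(\alpha^0_{gt}-\alpha^0_{ht})$, a centered mixing sequence with bounded moments of every order. Its $2k$-th moment is the average of $\E[z_{t_1}\cdots z_{t_{2k}}]$ over $T^{2k}$ tuples. If some index is farther than $\sqrt T$ from all the others, applying \eqref{dav} on each side of it bounds the term by $Cm(\lfloor\sqrt T\rfloor)^{1/2}=O(T^{-k/2})$. In any other tuple, the gaps longer than $\sqrt T$ cut the sorted indices into at most $k$ blocks. There are $O(T^k\cdot T^{k/2})$ such tuples, and each contributes a bounded term.

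(ii) Since $|\xi_i(0)|\le\zeta_i$,
\[
|\xi_i(d_i)|\le\zeta_i+C\norm{\ip{x_i}{u_i}}+2\sum_{g,h}|\ip{u_i}{\alpha^0_g-\alpha_h}| .
\]
The first two terms have vanishing expectation, by (i) and Assumption~\ref{as2}(a). For any $a\in\R^T$ and a suitable choice of signs,
\[
\EN|\ip{u_i}{a}|=\ip{\EN(\pm u_i)}{a}\le\nT{a}\Big(\frac1{N^2}\sum_{i,j}|\ip{u_i}{u_j}|\Big)^{1/2}.
\]
The double average has expectation $O(N^{-1}+T^{-1/2})$, and $\nT{\alpha^0_g-\alpha_h}\le C$.

(iii) The vector $\alpha^0_{\gi}-\alpha_{g_i}$ is constant among individuals with the same pair $(\gi,g_i)$. Centering $d_i$ within these cells removes that vector and cannot increase the sum of squares. Hence $\EN\nT{d_i}^2\ge c\norm{\theta-\theta^0}^2$ by Assumption~\ref{as2}(c). Finally, $\nT{\alpha_{g_i}-\alpha^0_{\gi}}\le\nT{d_i}+X_i\norm{\theta-\theta^0}$.
\end{proof}

In the next two proofs, $(\theta,\alpha,\gamma)$ stands for either $(\widehat\theta,\widehat\alpha,\widehat\gamma)$ or $(\widetilde\theta,\widetilde\alpha,\gamma^0)$, and $s_g$ for its scales. In both cases $\Qh(\theta,\alpha,\gamma)\le\Qh(\theta^0,\alpha^0,\gamma^0)$. Applying \eqref{amgm} at the truth gives
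\begin{equation}\label{basic}
2\Qh(\theta,\alpha,\gamma)\le\EN\,\ell(u_i,w_{\gi})\qquad\text{for all positive }w_1,\dots,w_G .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:cons}]
To avoid dividing by a small scale, let $\varepsilon=T^{-1}+(\EN|\xi_i(d_i)|)^{1/2}$, which is $o_p(1)$ by Lemma~\ref{lem}(ii). Put
\[
\tau_i=s_{g_i}+\varepsilon,\qquad Z_i=\nT{d_i}^2+(\tau_i-\sgi)^2 .
\]
By the equality in \eqref{amgm}, then \eqref{basic} with $w=\sigma$, and then Lemma~\ref{lem}(i),
\[
\EN\,\ell(u_i+d_i,\tau_i)\le2\Qh(\theta,\alpha,\gamma)+\varepsilon\le\EN\,\ell(u_i,\sgi)+\varepsilon=2\EN\sgi+o_p(1).
\]
By \eqref{identity} and $\tau_i\ge\varepsilon$, the left side is at least $2\EN\sgi+\EN[Z_i/\tau_i]-\varepsilon$. Thus $\EN[Z_i/\tau_i]=o_p(1)$. Also $\EN[Z_i\tau_i]=O_p(1)$ by \eqref{moments}, because $Z_i\tau_i\le C(1+\nT{d_i}^4+\tau_i^4)$ and Jensen's inequality gives $\EN s_{g_i}^4\le\EN\nT{u_i+d_i}^4$. The Cauchy--Schwarz inequality now yields $\EN Z_i=o_p(1)$. By Lemma~\ref{lem}(iii),
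\[
\norm{\theta-\theta^0}^2+\EN\big[\nT{\alpha_{g_i}-\alpha^0_{\gi}}^2+(s_{g_i}-\sgi)^2\big]=o_p(1).
\]

In each true group $g$, take the individual with the smallest bracket, and let $\pi(g)$ be that individual's label under $\gamma$. The true groups have positive limiting shares, so $\nT{\alpha_{\pi(g)}-\alpha_g^0}+|s_{\pi(g)}-\sigma_g|=o_p(1)$. By Assumption~\ref{as2}(d) and the triangle inequality, $\pi$ is injective w.p.a.1. Relabel so that it is the identity. For the infeasible estimator it is the identity already.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main} (Consistency of group assignments)}

\begin{proof}
Let $\sigma_-$ and $\sigma_+$ be the smallest and largest $\sigma_g$, and let $0<\eta\le\min\{1,\sigma_-/2\}$ be a constant chosen in Step~1. Call individual $i$ \emph{regular} if $\zeta_i\le\eta$ and $T^{-1}\sum_t\norm{x_{it}}<M^*$. A regular individual has $\nT{u_i}^2\le\sigma_+^2+1$. By Lemma~\ref{lem}(i), Markov's inequality and Assumption~\ref{as3},
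\[
q=\Pb(i\text{ is not regular})=o(T^{-\delta})\qquad\text{for every }\delta>0 .
\]
Write
\[
\Delta=\norm{\theta-\theta^0}+\max_g\nT{\alpha_g-\alpha_g^0},\qquad \ell_i(h)=\ell(y_i-x_i\theta-\alpha_h,s_h).
\]
We work on the event where $\Delta\le\eta$, $\max_g|s_g-\sigma_g|\le\eta$, and the bounds in Assumption~\ref{as2}(c,d) hold. By Theorem~\ref{thm:cons}, its probability tends to one.

\medskip
\noindent\emph{Step 1: a regular individual with $X_i\Delta\le\eta$ has $g_i=\gi$.}
Only the WGFE estimator needs an argument. At the true values $(\theta^0,\alpha^0,\sigma)$, identity \eqref{identity} shows that the loss of a regular individual in any wrong group exceeds that in the true group by at least $c/\sigma_+-2\eta/\sigma_-$. The residuals involved have norm at most $\sigma_++1+\operatorname{diam}\mathcal A$. Passing to the estimates moves each residual by at most $X_i\Delta+\Delta\le2\eta$ and each scale by at most $\eta$. The scales remain above $\sigma_-/2$, so each loss moves by at most $L\eta$, where $L$ depends only on $\sigma_\pm$ and $\operatorname{diam}\mathcal A$. Choose $\eta$ so small that $2\eta/\sigma_-+2L\eta<c/\sigma_+$. Then $\ell_i(h)>\ell_i(\gi)$ for all $h\ne\gi$, and \eqref{rule} gives the claim.

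\medskip
\noindent\emph{Step 2: both estimators satisfy}
\begin{equation}\label{rate}
\Delta=O_p(N^{-1/2}+q^{1/4}).
\end{equation}
Let $e_i=x_i(\theta^0-\theta)+\alpha^0_{\gi}-\alpha_{\gi}$, so that $\ell_i(\gi)=\ell(u_i+e_i,s_{\gi})$. With $w=s$, inequality \eqref{basic} reads $\EN\ell_i(g_i)\le\EN\ell(u_i,s_{\gi})$. Dropping the misclassified individuals from its left side and rearranging gives
\begin{equation}\label{local}
\EN\Big[\frac{\nT{e_i}^2+2\ip{u_i}{e_i}}{s_{\gi}}\Big]\le\EN\big[\one\{g_i\ne\gi\}\,\ell_i(\gi)\big].
\end{equation}

For the square on the left, Lemma~\ref{lem}(iii) at $(\theta,\alpha,\gamma^0)$ and \eqref{moments} give $\Delta^2\le O_p(1)\,\EN\nT{e_i}^2$. For the cross term,
\begin{equation}\label{scores}
\Big|\EN\frac{\ip{u_i}{e_i}}{s_{\gi}}\Big|\le C\Delta\sum_{g=1}^G\Big(\big\lVert\EN[\one\{\gi=g\}\ip{x_i}{u_i}]\big\rVert+\big\lVert\EN[\one\{\gi=g\}u_i]\big\rVert_T\Big).
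\end{equation}
These are averages of independent centered vectors whose norms have bounded second moments, so the bound is $\Delta\,O_p(N^{-1/2})$.

On the right of \eqref{local}, $\ell_i(\gi)\le C(1+\nT{u_i}^2+X_i^2\Delta^2)$. A misclassified regular individual has $X_i\Delta>\eta$ by Step~1, and so contributes at most $CX_i^4\Delta^4$. The irregular individuals form a share $O_p(q)$, so together they contribute $O_p(q^{1/2})$ by the Cauchy--Schwarz inequality and \eqref{moments}. Altogether,
\[
\Delta^2\le O_p(1)\big(N^{-1/2}\Delta+\Delta^4+q^{1/2}\big).
\]
Since $\Delta=o_p(1)$, the term in $\Delta^4$ is absorbed by the left side, and \eqref{rate} follows.

\medskip
\noindent\emph{Step 3: classification.}
By \eqref{moments}, $\max_iX_i\le(N\,\EN X_i^4)^{1/4}=O_p(N^{1/4})$. A regular individual also has $X_i\le T^{-1/2}\sum_t\norm{x_{it}}\le M^*\sqrt T$. Using the first bound with the first term of \eqref{rate}, and the second bound with the second term,
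\[
\max_{i\text{ regular}}X_i\Delta=O_p\big(N^{-1/4}+T^{1/2}q^{1/4}\big)=o_p(1).
\]
By Step~1, w.p.a.1 every regular individual is correctly classified. Hence $\Pb(\widehat\gamma\ne\gamma^0)\le o(1)+Nq$, which proves \eqref{main1}.

\medskip
\noindent\emph{Step 4: equivalence.}
Fix $\delta>0$ and split the sequence of sample sizes in two. Along the part with $N\le T^{2\delta+2}$ we have $Nq\to0$. Thus w.p.a.1 $\widehat\gamma=\gamma^0$, and then $(\widehat\theta,\widehat\alpha)=(\widetilde\theta,\widetilde\alpha)$. Along the part with $N>T^{2\delta+2}$, \eqref{rate} shows that every coordinate of either estimator is within
\[
\sqrt T\,\Delta=O_p\big(T^{-\delta-1/2}+T^{1/2}q^{1/4}\big)=o_p(T^{-\delta})
\]
of its true value. In both cases \eqref{main2} holds.
\end{proof}

\subsection{Proof of Proposition \ref{prop} (Asymptotic normality)}

\begin{proof}
By \eqref{main1} with $\delta=\nu$, the two estimators coincide w.p.a.1, so it suffices to treat the infeasible one. Let $\widetilde B$ be the matrix in Assumption~\ref{as4}(a), and let $S_g=(NT)^{-1/2}\sum_{i:\gi=g}\sum_t\dot x_{it}u_{it}$. The first-order conditions give
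\[
\widetilde B\sqrt{NT}(\widetilde\theta-\theta^0)=\sum_g\frac{S_g}{\widetilde s_g},\qquad
\widetilde\alpha_{gt}-\alpha_{gt}^0=\overline u_{gt}-\overline x_{gt}'(\widetilde\theta-\theta^0).
\]

We claim that $S_g=O_p(1)$. With $N_g$ the size of the true group $g$,
\[
S_g=\frac{\sqrt{T/N}}{N_g}\sum_{i\ne j}W_{ij},\qquad W_{ij}=\one\{\gi=g_j^0=g\}\ip{x_i-x_j}{u_i}.
\]
For $i\ne j$, independence and \eqref{dav} give $\E\norm{\ip{x_j}{u_i}}^2\le CT^{-2}\sum_{t,t'}|\E[u_{it}u_{it'}]|=O(1/T)$. Together with Assumption~\ref{as2}(a), this shows $\E\norm{W_{ij}}^2=O(1/T)$. The $W_{ij}$ are centered, and two of them are independent unless they share an index. Hence $\E\norm{\sum_{i\neq j} W_{ij}}^2=O(N^3/T)$, which proves the claim.\footnote{If Assumption~\ref{as1}(a) is imposed only conditionally on $\alpha^0$, add the condition that $S$ has bounded variance, which the proof in \citet{rivero} takes from R2(b). The $S_g$ are centered and uncorrelated, so the claim is then immediate.}

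Since $\widetilde s_g\to_p\sigma_g$, it follows that $\sum_gS_g/\widetilde s_g=S+o_p(1)$, and Assumption~\ref{as4}(a,b) gives the first limit. Then $\sqrt N(\widetilde\alpha_{gt}-\alpha^0_{gt})=\sqrt N\,\overline u_{gt}+O_p(T^{-1/2})$, and the central limit theorem gives the second.
\end{proof}

\end{document}
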